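\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsfonts,amsmath}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\ad}{\alpha_{\rm detect}}

\begin{document}

\title{Rare Outliers and Exact Failure Rates for Spectral Detection in the Censored Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the censored block model with bounded average degree, the non-backtracking operator is known to have at most one outlying eigenvalue, with probability tending to one. We determine how often this fails, and in what way. Outside an event less likely than any power of $1/n$, the outliers are the informative eigenvalue together with the eigenvalues of an explicit small subgraph. It follows that a spurious eigenvalue appears in a given region of the complex plane with probability asymptotic to $c\,n^{-m}$, where the integer $m$ and the constant $c$ are given by a finite combinatorial problem. We deduce the exact order of the failure probability of the spectral algorithm, and show that a simple pruning step makes it super-polynomially small.
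\end{abstract}

\subsection{Introduction}
Let $G$ be an Erd\H{o}s-R\'enyi graph on $n$ vertices with edge probability $p=\alpha/n$, whose vertices carry independent uniform labels $\sigma_i=\pm1$. On each edge one observes, independently, a sign $J_{ij}$ equal to $\sigma_i\sigma_j$ with probability $1-\epsilon$ and to $-\sigma_i\sigma_j$ otherwise. This is the censored block model \cite{abbe}. The parameters $\alpha>1$ and $\epsilon\in[0,1/2]$ are fixed throughout. An estimate $\hat\sigma$ is scored by its \emph{overlap} $\frac1n|\sum_i\sigma_i\hat\sigma_i|$, and no estimate has a positive limiting overlap when $\alpha$ is below
\begin{equation}
\ad=(1-2\epsilon)^{-2},
\end{equation}
see \cite{hlm,lmx}. We shall write
\[
\theta=1-2\epsilon,\qquad \mu=\alpha\theta,\qquad \tau=\alpha\theta^2=\alpha/\ad .
\]

The main theorem of Saade, Krzakala, Lelarge and Zdeborov\'a \cite{sklz} concerns the non-backtracking operator $B$ of the signed graph. It states that, with probability tending to one, all eigenvalues of $B$ have modulus at most $\sqrt\alpha+o(1)$, with one exception when $\alpha>\ad$. The exception is $\mu+o(1)$, and the signs derived from its eigenvector have positive overlap.

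That theorem gives no rate, and it is silent on what the spectrum looks like when its conclusion fails. We answer both questions, at every polynomial scale of probability. We say that an event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-K})$ for every $K$.

\subsection{Motivation and Related work}
The non-backtracking operator was proposed for clustering in \cite{redemption} and analyzed on sparse random graphs by Bordenave, Lelarge and Massouli\'e \cite{blm}. Stephan and Massouli\'e \cite{sm} extended the analysis to a general weighted model, which contains the present one. Their theorem holds with probability $1-O(1/\log n)$. More recently, McKenzie \cite{mck} showed that the radius $\sqrt\alpha$ is sharp for unweighted graphs, and Dong and McKenzie \cite{dm} proved that the Bethe Hessian reaches the Kesten-Stigum threshold in the stochastic block model. All these results describe a typical sample.

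The closest results on atypical samples concern regular graphs. Friedman \cite{friedman} found that small dense subgraphs, which he called tangles, govern the polynomial probability that the second eigenvalue is too large; see \cite{fk} for random covers. Chen, Garza-Vargas, Tropp and van Handel \cite{cgtv} proved that the exponent of this probability is a staircase function of the level, in the permutation model. Our Corollary \ref{cor:stair} is a counterpart of their theorem. Here the degrees are random and the operator has no symmetric equivalent, so that outliers can be complex; we find their positions and the leading constants. For adjacency matrices of sparse graphs with Gaussian weights, Ganguly and Nam \cite{gn} showed that cliques govern the upper tail. We know of no earlier result on the exact failure rate for the non-backtracking operator of an Erd\H{o}s-R\'enyi graph, with or without signs.

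Our proof borrows several ideas. Restricting a trace expansion to walks without tangles, and letting the lengths of paths tend to infinity, go back to \cite{friedman}; we use the first in the form of \cite{blm}. Locating outliers through $\det(I-uB)$ follows \cite{bcg,coste}. Where \cite{blm} centers the edge variables, we bound the $2\times2$ minors of a power of $B$ by exchanging the tails of two walks, which is the involution of Lindstr\"om, Gessel and Viennot \cite{gv}.

\subsection{Outline and main results}
Section \ref{sec:alg} describes the algorithm of \cite{sklz}, a pruned variant, and some explicit failure rates. Section \ref{sec:spec} states our results and proves Theorem \ref{th:structure}, which identifies all outliers w.o.p. Section \ref{sec:prob} derives from it the asymptotic probability of a spurious eigenvalue (Theorem \ref{th:prob}) and the failure rates of both algorithms (Corollary \ref{cor:alg}).

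\section{Spectral algorithms}\label{sec:alg}

\subsection{The non-backtracking operator}
The matrix $B$ is indexed by the oriented edges of $G$:
\begin{equation}
B_{i\to j,k\to l}=J_{kl}\,\ind(j=k)\,\ind(i\neq l).
\end{equation}
Its eigenvalues are ordered as $|\lambda_1|\ge|\lambda_2|\ge\cdots$. For a vector $x$ on oriented edges, let $(Sx)_i=\sum_{j\sim i}J_{ij}x_{i\to j}$. If $Bx=\lambda x$ with $\lambda\ne0$, and $y=Sx$, then $\lambda x_{i\to j}=y_j-J_{ij}x_{j\to i}$ and $\lambda\sum_{j\sim i}x_{j\to i}=(d_i-1)y_i$. With $D$ the diagonal matrix of the degrees $d_i$, this gives
\begin{equation}\label{eq:ihara}
\big((\lambda^2-1)I+D-\lambda J\big)y=0 .
\end{equation}
So $y$ is the vector that is rounded in Algorithm 1 of \cite{sklz}, where it is computed from a $2n\times 2n$ reduction of $B$.

\textbf{Algorithm 1} (from \cite{sklz})
\begin{enumerate}
\item Compute $\lambda_1$ and an eigenvector $x$ for it.
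\item If $\lambda_1$ is real and exceeds $\sqrt\alpha$, output $\hat\sigma=\sign(Sx)$. If not, report an error.
\end{enumerate}
We set $\sign(0)=0$. By Hoeffding's inequality, replacing zeros by fair coins changes the overlap by $o(1)$ w.o.p.

As in \cite{sklz}, multiplying $x_{i\to j}$ by $\sigma_j$ conjugates $B$ to the same operator built from $A_{ij}=\sigma_iJ_{ij}\sigma_j$, and multiplies $y_i$ by $\sigma_i$. In the analysis we therefore assume $\sigma\equiv1$ and $J=A$. The edge signs are then i.i.d.\ with mean $\theta$, and $A_{ij}=0$ on non-edges.

\subsection{Tangles and pruning}
All graphs are finite and simple. The \emph{excess} of $H$ is $\ex(H)=e(H)-v(H)$, its number of edges minus its number of vertices. A \emph{tangle} is a graph, possibly empty, in which all degrees are at least two and no component is a cycle. We denote by $B_H$ the non-backtracking matrix of a signed graph $H$, and call its eigenvalues the eigenvalues of $H$. Set $L_n=\lfloor\sqrt{\log n}\rfloor$, and let
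\begin{equation}
T=\bigcup\{\text{connected tangles }H\subset G:\ e(H)\le L_n\},
\end{equation}
with the signs inherited from $G$. This subgraph turns out to be the only source of spurious outliers, which suggests destroying it.

\textbf{Algorithm 2}
\begin{enumerate}
\item While a breadth-first search of the ball of radius $L_n$ around some vertex finds two non-tree edges, delete one of these two edges.
\item Run Algorithm 1 on what remains.
\end{enumerate}
The first step takes polynomial time and uses neither $\alpha$ nor $\epsilon$.

\subsection{Explicit rates}
Let $\rho_m$ be the largest spectral radius of $B_H$ over the unsigned tangles of excess at most $m$, with $\rho_0=1$. Lemma \ref{lem:rho} shows that this sequence is strictly increasing and that
\begin{equation}\label{eq:rho}
\rho_m(\rho_m+1)\le 2m+2 ,
\end{equation}
with equality for complete graphs. Thus $\rho_2=2$, $\rho_5=3$, $\rho_9=4$, and the least $m$ with $\rho_m>r$ is $r^2/2+O(r)$.

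By Corollary \ref{cor:stair}, for every small $\eta>0$ the bulk bound $\sqrt\alpha+\eta$ fails with probability of order $n^{-m}$, where $m$ is the least integer with $\rho_m>\sqrt\alpha$. For the two degrees plotted in \cite[Fig.~2]{sklz}, $\alpha=3$ and $\alpha=8$, this gives $n^{-2}$ and $n^{-5}$. The rate of Algorithm 1 is read off at $\mu$ instead of $\sqrt\alpha$. For $\alpha=7.8$ and $\epsilon=1/4$ we have $\rho_8<\mu<\rho_9$, and it fails with probability of order $n^{-9}$.

\section{Spectral properties of the non-backtracking operator}\label{sec:spec}

Let $\Sigma$ be the multiset of eigenvalues of $B$, from which one eigenvalue closest to $\mu$ is removed if $\alpha>\ad$. Two multisets \emph{agree up to $\eta$ outside radius $r$} if there is a partial matching between them that covers all points of modulus at least $r$ in both, with matched points at distance at most $\eta$.

To describe the overlap, put i.i.d.\ signs of mean $\theta$ on the edges of a Poisson$(\alpha)$ Galton-Watson tree. Let $X_s$ be $\mu^{-s}$ times the sum, over generation $s$, of the products of signs along the paths to the root. For $\tau>1$ this martingale has $\EE X_s^2=\sum_{j\le s}\tau^{-j}$, so it converges a.s.\ and in $L^2$ to a limit $X$ of mean one. Put
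\[
\kappa=\PP(X>0)-\PP(X<0).
\]

\begin{theorem}\label{th:structure}
Fix $r>\sqrt\alpha$ and $\eta>0$. With overwhelming probability:
\begin{enumerate}
\item[(i)] if $\alpha>\ad$, then $B$ has an eigenvalue within $\eta$ of $\mu$;
\item[(ii)] $\Sigma$ and the spectrum of $B_T$ agree up to $\eta$ outside radius $r$;
\item[(iii)] if $\alpha>\ad$, $\epsilon>0$, and all eigenvalues of $T$ have modulus at most $\mu-\eta$, then $\lambda_1$ is real, simple and within $\eta$ of $\mu$, and the overlap of Algorithm 1 is within $\eta$ of $\kappa$. Moreover $\kappa>0$.
\end{enumerate}
\end{theorem}

Since $T$ is empty with probability $1-n^{-1+o(1)}$, this recovers the spectral statements of \cite{sklz} and their guarantee for Algorithm 1.

A signed tangle $H$ with $e_+$ positive and $e_-$ negative edges has \emph{weight}
\[
w(H)=\frac{\alpha^{e(H)}(1-\epsilon)^{e_+}\epsilon^{e_-}}{|\mathrm{Aut}(H)|},
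\]
where automorphisms preserve the signs. We consider signed tangles up to isomorphism, and only those of positive weight; for $\epsilon=0$ this means $e_-=0$. Let $\mathcal S_m$ be the set of eigenvalues of modulus greater than one of the signed tangles of excess at most $m$. Note that $\mathcal S_0=\emptyset$.

\begin{theorem}\label{th:prob}
Let $r>\sqrt\alpha$, let $U\subset\{|z|\ge r\}$ be a Borel set, and suppose that $m$ is the least integer for which $\mathcal S_m$ meets the closure of $U$. Then $\PP(\Sigma\cap U\ne\emptyset)=O(n^{-m})$.

Suppose also that $\mathcal S_m\cap\partial U=\emptyset$. Then the set $\mathcal H$ of signed tangles of excess $m$ with an eigenvalue in $U$ is finite and non-empty, and
\begin{equation}
\PP(\Sigma\cap U\neq\emptyset)=(1+o(1))\,n^{-m}\sum_{H\in\mathcal H}w(H).
\end{equation}
Conditionally on this event, the law of $T$ converges to the probability measure on $\mathcal H$ proportional to $w$.
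\end{theorem}

\begin{corollary}\label{cor:stair}
If $r>\sqrt\alpha$ and $\rho_{m-1}<r<\rho_m$, then
\[
\PP\Big(\max_{\lambda\in\Sigma}|\lambda|>r\Big)=\Theta(n^{-m}).
\]
For $r$ outside a discrete subset of this range, $n^m$ times the probability converges. The same holds for $\PP(|\lambda_1|>r)$ if $r>\mu$, and for $\PP(|\lambda_2|>r)$ if $r<\mu$.
\end{corollary}

\begin{corollary}\label{cor:alg}
Let $\alpha>\ad$, $\epsilon>0$ and $0<\eta<\kappa$. Say that an algorithm fails if it reports an error or has overlap below $\kappa-\eta$.
\begin{enumerate}
\item[(i)] If $\rho_{m-1}<\mu<\rho_m$, Algorithm 1 fails with probability $\Theta(n^{-m})$.
\item[(ii)] Algorithm 2 fails with probability $O(n^{-K})$ for every $K$.
\end{enumerate}
\end{corollary}

We now prove Theorem \ref{th:structure}. We first bound the resolvent of $B$, w.o.p., when $G$ has no small tangle. In general $G$ differs from such a graph by a bounded number of edges, and we restore these by a Schur complement. Matrix norms are operator norms, $M^*$ is the transpose of $M$, and $s_1\ge s_2$ are the two largest singular values. All degrees of $G$ are at most $\log n$ w.o.p., since $n(e\alpha/\log n)^{\log n}$ is smaller than any power of $1/n$.

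\subsection{Counting tangles}
The \emph{core} of a graph is the tangle left after repeatedly removing vertices of degree at most one and components that are cycles. Passing to the core never lowers the excess. A union of tangles is a tangle. From $2\,\ex(H)=\sum_i(d_i-2)$ we get
\begin{equation}\label{eq:strict}
H\subsetneq H'\ \text{both tangles}\ \Longrightarrow\ \ex(H)<\ex(H').
\end{equation}
The same identity shows that a tangle of excess $m$ has degrees at most $2m+2$, and that its vertices of degree at least three cut it into at most $3m$ paths, possibly closed. We call these \emph{chains}. We also use the classical fact that $B_H$ is irreducible, with spectral radius greater than one, when $H$ is a connected unsigned tangle \cite{ks}.

\begin{lemma}\label{lem:first}
The probability that $G$ contains a tangle with excess at least $k$ and at most $R$ edges is at most $C_kR^{3k}\alpha^Rn^{-k}$.
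\end{lemma}
\begin{IEEEproof}
Deleting an edge and passing to the core lowers the excess by at most one, so we may assume that the excess is exactly $k$. There are at most $C_kR^{3k}$ such tangles. Each has at most $n^{v}p^{e}\le\alpha^Rn^{-k}$ copies in $G$ on average.
\end{IEEEproof}

\begin{lemma}\label{lem:delete}
Let $\mathcal B$ be a set of signed graphs on $\{1,\dots,n\}$ such that $G\notin\mathcal B$ w.o.p., and fix $k$. Then w.o.p.\ $G-\Delta\notin\mathcal B$ for every set $\Delta$ of at most $k$ edges.
\end{lemma}
\begin{IEEEproof}
For a fixed set $\Delta$ of pairs of vertices, $G-\Delta$ has the law of $G$ conditioned on an event of probability at least $(1-p)^k$. There are at most $n^{2k}$ such sets.
\end{IEEEproof}

Write $F_H(u)=\det(I-uB_H)$. Let $\mathcal A$ be a set of oriented edges of $H$, and split $B_H$ into blocks, with index $1$ for $\mathcal A$ and $2$ for its complement. The Schur formula reads
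\begin{align}
F_H(u)&=\det(I-uB_{22})\,\det(I-\Phi(u)),\label{eq:schur}\\
\Phi(u)&=uB_{11}+u^2B_{12}(I-uB_{22})^{-1}B_{21}.\nonumber
\end{align}
The coefficient of $u^s$ in $\Phi_{ef}$ is a signed count of the non-backtracking walks with $s+1$ edges that begin with $e$, end with $f$, and avoid $\mathcal A$ in between.

\begin{lemma}\label{lem:compact}
Let $(H_n)$ be signed graphs with a bounded number of independent cycles. Along a subsequence, there is a signed tangle $H$ such that:
\begin{enumerate}
\item[(a)] $F_{H_n}$ converges locally uniformly on $\{|u|<1\}$ to $F_H$ times a function without zeros;
\item[(b)] for every large enough fixed $R$, the union of the connected tangles of $H_n$ with at most $R$ edges is isomorphic to $H$ for large $n$;
\item[(c)] if the $H_n$ are pairwise non-isomorphic signed tangles of excess $m$, then $\ex(H)<m$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
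The traces of powers of $B_{H_n}$ count closed non-backtracking walks, so removing vertices of degree at most one does not change $F_{H_n}$. What is left has a bounded number of chains, where a cycle component counts as one closed chain. Pass to a subsequence on which the multigraph of chains is constant, and on which each chain either has fixed length and signs or has length tending to infinity. Let $H^\circ$ be the graph formed by the chains of the first kind, and $H$ its core.

Apply \eqref{eq:schur} with $\mathcal A$ the set of last edges of the oriented chains. Then $B_{22}$ is nilpotent, and the column of $\Phi$ for a chain of length $j$ has entries $0$ or $\pm u^j$. The columns of the long chains tend to zero, so $F_{H_n}\to F_{H^\circ}$. This limit is $F_H$ times factors $(1\pm u^j)^2$, which proves (a).

A tangle in $H_n$ is a union of chains. If it has at most $R$ edges and $n$ is large, it lies in $H^\circ$, hence in $H$. This gives (b). In case (c) some chain is long, and \eqref{eq:strict} applies.
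\end{IEEEproof}

\subsection{Graphs without small tangles}
Fix $a>0$ and let $\ell\sim a\log n$ be an odd integer. A graph is \emph{$\ell$-free} if it has no connected tangle with at most $2\ell$ edges.

\begin{proposition}\label{prop:free}
Fix $r_0>\sqrt\alpha$, with $r_0<\mu$ if $\tau>1$. The following holds w.o.p. If $G$ is $\ell$-free, then
\[
\|(I-uB)^{-1}\|\le\alpha^{2\ell}\quad\text{for }|u|=1/r_0 .
\]
In that case $B$ has no eigenvalue of modulus at least $r_0$ if $\tau\le1$. If $\tau>1$ it has exactly one, which is simple, real and within $1/\ell$ of $\mu$.
\end{proposition}

A \emph{walk} of length $s$ is a sequence $\gamma=(\gamma_0,\dots,\gamma_s)$ in $\{1,\dots,n\}$ with $\gamma_j\ne\gamma_{j+1}$ and $\gamma_{j-1}\ne\gamma_{j+1}$. Put $A(\gamma)=\prod_jA_{\gamma_j\gamma_{j+1}}$. A family of walks is \emph{tame} if the edges that it traverses at least twice in total form a graph with at most one cycle in each component. Each walk of a tame family is tame. In an $\ell$-free graph, every family of total length at most $4\ell$ is tame.

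For a tuple $\Gamma$ of walks, let $A(\Gamma)$ be the product of the $A(\gamma)$. Its \emph{support} is the graph of traversed edges, with $e$ edges and $v$ vertices. Call \emph{nodes} the endpoints of the walks and the vertices of degree at least three in the support. The nodes cut the support into $b$ chains, and each walk is a concatenation of whole chains. Let $L$ be the total length and $e_1$ the number of edges traversed exactly once. An edge contributes $p\theta$ or $p$ to $\EE A(\Gamma)$, according to whether it is traversed an odd or an even number of times. As $2e\le L+e_1$,
\begin{equation}\label{eq:weight}
0\le\EE A(\Gamma)\le p^e\theta^{e_1}\le n^{-e}\alpha^{L/2}\tau^{e_1/2}.
\end{equation}

\begin{lemma}\label{lem:count}
Fix integers $h\ge1$ and $j$. Let $\Gamma$ range over the $h$-tuples of tame walks, with prescribed lengths in $[1,3\ell]$, whose support has excess at least $j$. Then
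\[
\sum_\Gamma\alpha^{b}\,n^{-e}\le n^{-j}(\log n)^{C},
\]
where $C$ depends only on $h,j,a,\alpha$.
\end{lemma}
\begin{IEEEproof}
Let the support have excess $k$, so that it has $b-k$ nodes. All but $2h$ of the nodes have degree at least three, and the others have degree at least one. Hence $2b\ge3(b-k)-4h$, that is, $b\le3k+4h$. Also $b\le L=O(\log n)$.

Up to isomorphism, the support is described by the two end nodes and the length of each chain. This leaves at most $(4L^3)^b$ choices.

To describe one walk, give its starting node and the set of chains that it repeats. By tameness, these chains form a graph with at most one cycle per component. The walk consists of at most $b$ first traversals of chains, each chosen in at most $2b$ ways, and of at most $b+1$ possibly empty stretches inside that graph. In such a graph there are at most three walks with given endpoints and length: the direct one, and one for each direction along the cycle. So each stretch is chosen in at most $6b(L+1)$ ways.

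Altogether there are at most $(\log n)^{C'(3k+4h+1)}$ tuples of excess $k$ up to relabeling of the vertices. The factor $\alpha^b$ is absorbed by increasing $C'$. Each class has at most $n^v$ members, and $n^{v-e}=n^{-k}$. Summing over $k\ge j$ gives the claim.
\end{IEEEproof}

Let $\nu=\max(\mu,\sqrt\alpha)$. Let $\chi$ be the all-ones vector on oriented edges, and let $\psi$ be the vector of their signs.

\begin{lemma}\label{lem:moments}
Fix $\xi>0$. W.o.p., if $G$ is $\ell$-free, then
\begin{equation}\label{eq:norm}
\|B^s\|\le n^\xi\nu^s\qquad(s\le\ell),
\end{equation}
and if in addition $\tau>1$, then
\begin{align}
\psi^*B^s\chi&=n\mu^{s+1}\big(1+O(n^{-1/3})\big)\quad(s=\ell,2\ell),\label{eq:sum}\\
s_1(B^\ell)\,s_2(B^\ell)&\le n^\xi(\mu\sqrt\alpha)^\ell .\label{eq:wedge}
\end{align}
\end{lemma}
\begin{IEEEproof}
In each case we define a sum over tame walks that equals the quantity of interest when $G$ is $\ell$-free. We bound its moment of order $2q$ without any conditioning. Markov's inequality, with $q$ a large constant, then concludes.

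\emph{Proof of \eqref{eq:norm}.} For ordered pairs of vertices $f,g$, let $W_{fg}$ be the sum of $A(\gamma)$ over the walks of length $s+1$ with first edge $f$ and last edge $g$. Up to zero rows and columns and the signs of its rows, $W$ is $B^s$. Let $\widehat W$ be the same sum over tame walks. The trace of $(\widehat W\widehat W^*)^q$ is a sum over $2q$-tuples with connected support, hence of excess at least $-1$. By \eqref{eq:weight}, $\EE A(\Gamma)\le n^{-e}\nu^L$. Lemma \ref{lem:count} gives
\[
\EE\|\widehat W\|^{2q}\le n(\log n)^C\nu^{2q(s+1)}.
\]

\emph{Proof of \eqref{eq:sum}.} Here $\nu=\mu$. Let $Y$ be the sum of $A(\gamma)$ over tame walks of length $s+1$. Self-avoiding walks contribute $n\mu^{s+1}(1+O(\ell^2/n))$ to $\EE Y$. The others have excess at least $0$ and contribute at most $(\log n)^C\mu^{s+1}$.

In the expansion of $\EE(Y-\EE Y)^{2q}$, a tuple contributes zero unless each of its walks shares an edge with another one. Its support then has at most $q$ components, and so has excess at least $-q$. Expanding the product of centered factors bounds its contribution by $4^qp^e\theta^{e_1}$. Therefore
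\[
\EE(Y-\EE Y)^{2q}\le n^q(\log n)^C\mu^{2q(s+1)} .
\]

\emph{Proof of \eqref{eq:wedge}.} Take $s=\ell$. The matrix $V$ with entries
\[
V_{(f,f'),(g,g')}=W_{fg}W_{f'g'}-W_{fg'}W_{f'g}
\]
has norm $2s_1(B^\ell)s_2(B^\ell)$. This entry is the sum of $A(\gamma)A(\gamma')$ over the pairs of walks with first edges $(f,f')$, with the coefficient
\[
\ind\{\text{last edges are }(g,g')\}-\ind\{\text{last edges are }(g',g)\}.
\]
Let $\widehat V$ be the same sum over tame pairs. Expand $\EE\,\tr(\widehat V\widehat V^*)^q$ and fix the matrix indices. We obtain a signed sum of $\EE A(\Gamma)$ over tuples $\Gamma$ of $2q$ tame pairs, with $L=4q(\ell+1)$. When the coefficient is non-zero, cyclically consecutive pairs share their first edges or their last edges. So the support has at most two components.

Call a vertex \emph{solitary} if it occurs exactly once in the $4q$ sequences. The first two and the last two vertices of a walk are never solitary. Call a time $j$ \emph{switchable} for a pair $(\gamma,\gamma')$ if $\gamma_j,\gamma_{j+1},\gamma'_j,\gamma'_{j+1}$ are all solitary. If some pair has a switchable time, take the first such pair and its first such time, and replace the pair by
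\[
(\gamma_0,\dots,\gamma_j,\gamma'_{j+1},\dots),\qquad(\gamma'_0,\dots,\gamma'_j,\gamma_{j+1},\dots).
\]
These are walks, because the four vertices involved are solitary.

The operation replaces two edges traversed exactly once by two other such edges, and changes no other step. It therefore preserves $\EE A(\Gamma)$ and the tameness of the pair. It preserves the unordered pair $\{\gamma_i,\gamma_i'\}$ for every $i$, hence the solitary vertices and the switchable times, and so it is an involution. Finally, it keeps the first edges and exchanges the last edges, which reverses the coefficient. All tuples with a switchable time thus cancel.

Consider a remaining tuple. In each pair and at each time, at most one of the two steps joins two solitary vertices. An edge traversed once that touches no node does join two solitary vertices, and at most $2b$ edges touch a node. Hence $e_1\le L/2+2b$. Since $1<\tau\le\alpha$ and $\alpha\sqrt\tau=\mu\sqrt\alpha$, \eqref{eq:weight} gives
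\[
\EE A(\Gamma)\le \alpha^b\,n^{-e}(\mu\sqrt\alpha)^{L/2}.
\]
Each tuple arises from at most $2^q$ choices of matrix indices. Lemma \ref{lem:count}, with $j=-2$, now yields
\[
\EE\|\widehat V\|^{2q}\le n^2(\log n)^C(\mu\sqrt\alpha)^{2q(\ell+1)} .
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:free}]
Take $\xi>0$ so small that $n^{4\xi}<\min\{(r_0/\sqrt\alpha)^\ell,\alpha^\ell\}$ for large $n$. We have
\[
(I-uB)^{-1}=\sum_{s<\ell}u^sB^s\,(I-u^\ell B^\ell)^{-1}.
\]
By \eqref{eq:norm} and $\nu\le\alpha$, the resolvent bound follows once we show that $\|(I-u^\ell B^\ell)^{-1}\|\le8n^\xi$ for $|u|=1/r_0$. If $\tau\le1$, then $\|B^\ell\|\le r_0^\ell/2$ and all claims follow.

Let $\tau>1$, and put $M=\mu^{-\ell}B^\ell$ and $\delta=(\sqrt\alpha/\mu)^\ell$. Then $n^{4\xi}\delta<(r_0/\mu)^\ell$, which is a negative power of $n$. Since $\|\psi\|\|\chi\|\le n\log n$, \eqref{eq:sum} gives $s_1(M)\ge1/(2\log n)$. By \eqref{eq:norm} and \eqref{eq:wedge} we can write $M=P+E$, where $P$ has rank one and
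\[
\|P\|\le n^\xi,\qquad\|E\|\le n^{2\xi}\delta .
\]
Let $\omega=\tr P$. From $P^2=\omega P$ we get $\|M^2-\omega M\|=O(n^{3\xi}\delta)$. Testing this against $\psi$ and $\chi$ and using \eqref{eq:sum} gives $\omega=1+O(n^{-1/3}+n^{4\xi}\delta)$.

Put $d(z)=\min(|z|,|z-\omega|)$. The formula
\[
(z-P)^{-1}=z^{-1}\big(I+P/(z-\omega)\big)
\]
gives $\|(z-P)^{-1}\|\le4n^\xi/d(z)$. By a Neumann series, whenever $d(z)\ge n^{4\xi}\delta$ and $0\le x\le1$,
\begin{equation}\label{eq:homotopy}
\|(z-P-xE)^{-1}\|\le8n^\xi/d(z).
\end{equation}
By continuity in $x$, exactly one eigenvalue of $M$ lies within $n^{4\xi}\delta$ of $\omega$, and all others have modulus less than $(r_0/\mu)^\ell$. So $B$ has exactly one eigenvalue $\lambda$ of modulus at least $r_0$. It is real because it is unique. As $\ell$ is odd and $(\lambda/\mu)^\ell=1+o(1)$, we have $\lambda=\mu+o(1/\ell)$. Finally, \eqref{eq:homotopy} with $x=1$ and $z=(u\mu)^{-\ell}$, for which $d(z)=|z|$, is the required bound.
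\end{IEEEproof}

\subsection{Restoring the tangles}\label{sec:restore}
We prove parts (i) and (ii) of Theorem \ref{th:structure}. Decreasing $r$ strengthens (ii), so we assume $r<\mu$ if $\tau>1$. Fix an integer $K$ and set
\[
k=4K+4,\qquad t=\lfloor\tfrac14\log_\alpha n\rfloor,\qquad\sqrt\alpha<r_0<r_1<r .
\]
Choose $a$ so small that $2\ell\le t$ and
\begin{equation}\label{eq:a}
\alpha^{5k\ell}(r_0/r_1)^t\to0 .
\end{equation}
Let $\mathcal E$ be the event that:
\begin{itemize}
\item all degrees are at most $\log n$;
\item $G$ has no tangle with excess at least $k$ and at most $3kt$ edges;
\item every $\ell$-free graph $G-\Delta$ with $|\Delta|\le k$ satisfies the conclusions of Proposition \ref{prop:free}.
\end{itemize}
By Lemmas \ref{lem:first} and \ref{lem:delete}, $\PP(\mathcal E^c)=O(n^{-K})$. The rest of the argument is deterministic. Suppose that (i) or (ii) fails for graphs in $\mathcal E$, for infinitely many $n$. We reach a contradiction along a subsequence.

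\emph{Removing a few edges.} As long as the current graph has a connected tangle with at most $2\ell$ edges, delete one edge of that tangle. Each tangle used has an edge that lies in no later one. By \eqref{eq:strict}, applied in reverse order, the first $k$ of them would have a union of excess at least $k$, which $\mathcal E$ forbids. So the set $\Delta$ of deleted edges has fewer than $k$ elements, and $G'=G-\Delta$ is $\ell$-free. Similarly $T$ is a union of fewer than $k$ of the tangles that define it, and $\ex(T)<k$.

\emph{A local graph.} Let $Q$ be the union of $\Delta$ and of all walks in $G$ of length at most $t$ whose first and last edges are in $\Delta$. Build $Q$ from $\Delta$ by adding walks one at a time, each bringing a new edge. Every new vertex has two new edges, and some new edge touches an old vertex, so each step raises the excess. After $2k$ steps we would have excess at least $k$ with at most $3kt$ edges, which is impossible. So $Q$ has at most $3kt$ edges, and its core has excess less than $k$. As $Q$ has at most $k$ components, it has at most $2k$ independent cycles. The same bound holds for $Q'=Q-\Delta$ and for $T$.

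Fix $R$. A connected tangle of $G$ with at most $R$ edges contains an edge of $\Delta$. By irreducibility, each of its edges lies on a walk of length at most $4R+1$ from that edge to itself, so the tangle lies in $Q$ for large $n$. Hence $G$, $Q$ and $T$ have the same connected tangles of bounded size, while $Q'$ has none.

By Lemma \ref{lem:compact}, along a subsequence there is a single signed tangle $H$ such that $F_T$ and $F_Q/F_{Q'}$ both converge on $\{|u|<1\}$ to $F_H$ times a function without zeros.

\emph{Comparing determinants.} Let $\lambda$ be the outlier of $G'$ if $\tau>1$, and $\lambda=0$ otherwise. Apply \eqref{eq:schur} to $G$, with $\mathcal A$ the oriented edges of $\Delta$, and define
\[
f(u)=(1-\lambda u)\frac{F_G(u)}{F_{G'}(u)}=(1-\lambda u)\det(I-\Phi(u)).
\]
By Proposition \ref{prop:free}, $f$ is analytic on $\{|u|\le1/r_0\}$, and its zeros there are exactly those of $F_G$. On the boundary, $\|\Phi\|\le2(\log n)^2\alpha^{2\ell}$. Since $\Phi$ has at most $2k$ rows, $|f|\le\alpha^{5k\ell}$ for large $n$.

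By the definition of $Q$, the matrices $\Phi$ computed in $G$ and in $Q$ have the same Taylor coefficients of order less than $t$. So $f-(1-\lambda u)F_Q/F_{Q'}$ vanishes to order $t$ at the origin. The Schwarz lemma gives
\[
\Big|f(u)-(1-\lambda u)\frac{F_Q(u)}{F_{Q'}(u)}\Big|\le2\alpha^{5k\ell}\Big(\frac{r_0}{r_1}\Big)^t
\]
for $|u|\le1/r_1$, and this tends to zero by \eqref{eq:a}. Thus, uniformly on that disk,
\begin{equation}\label{eq:limit}
f(u)\to\big(1-\mu u\,\ind(\tau>1)\big)F_H(u)\,g(u),
\end{equation}
where $g$ has no zeros.

Pick $r_2\in(r_1,r)$ such that $H$ has no eigenvalue of modulus $r_2$. By Hurwitz's theorem, the eigenvalues of $B$ of modulus greater than $r_2$ converge, with multiplicity, to those of $H$, together with $\mu$ if $\tau>1$. The eigenvalues of $T$ of modulus greater than $r_2$ converge to those of $H$. So (i) and (ii) hold for large $n$, a contradiction.

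\subsection{The informative eigenvector}
We turn to (iii), and assume $\tau>1$ and $\epsilon>0$. A positive mean does not by itself imply that $\kappa>0$, so we begin with the law of $X$.

\begin{lemma}\label{lem:X}
Almost surely on survival of the tree, $X\neq0$. Moreover $\kappa>0$.
\end{lemma}
\begin{IEEEproof}
We use the standard percolation representation \cite{ekps}. Each edge is \emph{open}, with sign $+1$, with probability $\theta$. Otherwise it is \emph{fair} and has a uniform sign.

For each $s$, $\mu^sX$ is a signed sum of independent copies $X^{(i)}$ of $X$, one for each vertex $i$ of generation $s$. Let $N_s$ count the $i$ whose parent edge is fair and for which $X^{(i)}\neq0$. On survival, $N_s\to\infty$ in probability. The Littlewood-Offord bound of Erd\H{o}s \cite{erdos} says that a sum of $N$ non-zero numbers with independent uniform signs takes any given value with probability $O(N^{-1/2})$. Conditioning on everything except these $N_s$ signs proves the first claim.

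Let $X^o\ge0$ be the limit of $\mu^{-s}$ times the number of vertices of generation $s$ in the open cluster of the root. This cluster is a Poisson$(\mu)$ tree with $\mu>1$, so $\EE X^o=1$. Flipping all fair edges that leave the cluster preserves the law, fixes $X^o$, and reverses $X'=X-X^o$. Hence
\[
\kappa=\PP(X'>-X^o)-\PP(X'>X^o)\ge\PP(|X'|<X^o).
\]
Given that the root has $N$ children, all joined to it by open edges, $\mu(X^o,X')$ is a sum of $N$ independent copies of $(X^o,X')$, whose mean is $(1,0)$. For large $N$, the law of large numbers shows that $|X'|<X^o$ has positive conditional probability.
\end{IEEEproof}

Run the argument of Section \ref{sec:restore} with $\max(\sqrt\alpha,\mu-\eta)<r<\mu$. Under the hypothesis of (iii), $H$ has no eigenvalue of modulus at least $r$. By \eqref{eq:limit}, $\lambda_1=\mu+o(1)$ is the only eigenvalue of $B$ of modulus at least $r$. It is therefore simple and real. Again by \eqref{eq:limit}, $|\det(I-\Phi(u))|$ is bounded below on $|u|=1/r$.

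The maximum principle, applied to $(1-\lambda u)(I-uB_{G'})^{-1}$, bounds the resolvent of $G'$ by $O(\alpha^{2\ell})$ on that circle. The bound $\|N^{-1}\|\le\|N\|^{j-1}/|\det N|$ for a $j\times j$ matrix $N$, applied to $I-\Phi$, and block inversion then give
\[
\|(I-uB)^{-1}\|\le\alpha^{Ck\ell}\qquad(|u|=1/r),
\]
with $C$ an absolute constant. If $\Pi$ is the spectral projector for $\lambda_1$, Cauchy's formula yields $\|B^{t-1}(I-\Pi)\|\le\alpha^{Ck\ell}r^{t-1}$. Decrease $a$, if necessary, so that $\alpha^{Ck\ell}(r/\mu)^t$ is at most a negative power of $n$. Put
\[
Z=\mu^{-t}SB^{t-1}\chi,\qquad y=\mu^{-t}SB^{t-1}\Pi\chi .
\]
Then $y$ is a real multiple of the vector $Sx$ of Algorithm 1. Since $\|S\|\|\chi\|\le\sqrt n\log n$, the subsequence argument shows that on $\mathcal E$, for large $n$,
\begin{equation}\label{eq:Zy}
\|Z-y\|\le\sqrt n/\log n .
\end{equation}

The entry $Z_i$ depends only on the signed ball of radius $t$ around $i$. When this ball is a tree, $Z_i$ is the variable $X_t$ computed on it. We use two standard facts, both obtained by breadth-first exploration (see \cite{blm}). The size of the ball has $L^q$ norm at most $C_q\alpha^t$, by comparison with a branching process. And since $\alpha^{2t}\le\sqrt n$, the ball can be coupled with the Galton-Watson tree with probability $1-o(1)$.

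Let $\phi_i\in[-1,1]$ be a function of the signed ball of radius $t$ around $i$. Resampling the edges from $j$ to $\{1,\dots,j-1\}$ changes $\phi_i$ only if $i$ is within distance $t$ of $j$ in the old or the new graph. So the increments of the vertex-exposure martingale of $\sum_i\phi_i$ have $L^q$ norm at most $4C_q\alpha^t$. Burkholder's inequality bounds the $L^q$ norm of a martingale, for $q\ge2$, by a constant times the root of the sum of the squared $L^q$ norms of its increments. Hence
\[
\Big\|\sum_i(\phi_i-\EE\phi_i)\Big\|_{L^q}\le C'_q\,n^{3/4},
\]
and $\frac1n\sum_i(\phi_i-\EE\phi_i)=o(1)$ w.o.p.

Take $\zeta>0$ such that $\pm\zeta$ are not atoms of $X$. Let $\phi_i=\sign(Z_i)\ind(|Z_i|>\zeta)$. Let $\phi_i'$ indicate that $|Z_i|\le\zeta$ and that the component of $i$, rooted at $i$, is not a tree of depth less than $t$. W.o.p.\ the averages of $\phi_i$ and $\phi_i'$ are within $o(1)$ of
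\[
\EE\big[\sign(X)\ind(|X|>\zeta)\big]\quad\text{and}\quad\PP(|X|\le\zeta,\ \text{survival}).
\]
On a tree component $B$ is nilpotent, so $y_i=0$ there. Thus $\sign(y_i)=\phi_i$ unless $\phi'_i=1$ or $|Z_i-y_i|>\zeta$. By \eqref{eq:Zy}, the latter happens for $o(n)$ vertices. As $\zeta\to0$, the two limits above tend to $\kappa$ and $0$, by Lemma \ref{lem:X}. Choosing $\zeta$ small shows that $y\ne0$ and that $\frac1n\sum_i\sign(y_i)$ is within $\eta$ of $\kappa$. This completes the proof of Theorem \ref{th:structure}.

\section{From the spectrum to failure probabilities}\label{sec:prob}

\subsection{The law of the spurious eigenvalues}
By Lemma \ref{lem:compact}(a),(c) and Hurwitz's theorem:
\begin{quote}
$(\ast)$ If pairwise non-isomorphic signed tangles of excess $m$ have eigenvalues that converge to $z$, with $|z|>1$, then $z\in\mathcal S_{m-1}$.
\end{quote}
By induction, the bounded set $\mathcal S_m$ is closed in $\{|z|>1\}$, and its accumulation points there lie in $\mathcal S_{m-1}$.

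We also need the law of $T$. If $\ex(T)>m$, then by \eqref{eq:strict} some $m+1$ or fewer of the tangles defining $T$ already have a union of excess greater than $m$. Lemma \ref{lem:first} gives
\begin{equation}\label{eq:exT}
\PP(\ex(T)>m)\le n^{-m-1+o(1)} .
\end{equation}
Let $H$ be a fixed signed tangle of excess $m$. The mean number of its copies in $G$ is $(1+o(1))w(H)n^{-m}$. Two distinct copies have a union of bounded size and of excess greater than $m$, so the mean number of pairs of copies is $O(n^{-m-1})$. If $G$ contains a copy and $n$ is large, then either $T$ is that copy or $\ex(T)>m$. Therefore
\begin{equation}\label{eq:lawT}
\PP(T\simeq H)=(1+o(1))\,w(H)\,n^{-m}.
\end{equation}

\begin{IEEEproof}[Proof of Theorem \ref{th:prob}]
Choose $\eta\in(0,r-1)$ so that the closed $\eta$-neighborhood $U_\eta$ of $U$ misses $\mathcal S_{m-1}$. By $(\ast)$, only finitely many signed tangles of excess $m$ have an eigenvalue in $U_\eta$. By Theorem \ref{th:structure}(ii) and \eqref{eq:exT}, up to an event of probability $o(n^{-m})$, $\Sigma$ can meet $U$ only if $T$ is one of them. With \eqref{eq:lawT}, this proves the first claim.

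If $\mathcal S_m\cap\partial U=\emptyset$, then $\mathcal S_m$ meets $U$, so $\mathcal H$ is finite and non-empty. Decrease $\eta$ until no eigenvalue of the finitely many tangles above lies within $\eta$ of $\partial U$. Then, up to an event of probability $o(n^{-m})$, $\Sigma$ meets $U$ if and only if $T\in\mathcal H$. The remaining claims follow from \eqref{eq:lawT}.
\end{IEEEproof}

\subsection{The staircase}
Signs cannot increase the spectral radius of $B_H$. So for $m\ge1$, $\rho_m$ is the largest modulus in $\mathcal S_m$, and in particular it is attained.

\begin{lemma}\label{lem:rho}
The sequence $(\rho_m)$ is strictly increasing and satisfies \eqref{eq:rho}. For $j\ge2$ and $m=(j-1)(j+2)/2$, we have $\rho_m=j$. For every $m\ge1$, $\rho_m$ is attained by a connected tangle of excess $m$ that contains a triangle.
\end{lemma}
\begin{IEEEproof}
A maximizer can be taken connected. Attaching a triangle at one of its vertices raises the excess by one and, by irreducibility, strictly raises the spectral radius. So $(\rho_m)$ is strictly increasing, and maximizers have excess exactly $m$.

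For \eqref{eq:rho} we adapt a degree count that is classical for adjacency matrices \cite{hsf}. Let $H$ be a connected unsigned tangle of excess $m$, with Perron eigenvalue $\rho>1$. Let $y>0$ solve \eqref{eq:ihara} on $H$ with $\lambda=\rho$ and $\sum_iy_i=1$. Summing the coordinates gives $\sum_iy_id_i=\rho+1$. Taking the scalar product with the degrees and using Jensen's inequality gives
\[
\rho\sum_iy_i\sum_{j\sim i}d_j=(\rho^2-1)(\rho+1)+\sum_iy_id_i^2\ge\rho(\rho+1)^2 .
\]
On the other hand,
\[
\sum_{j\sim i}d_j\le2d_i+\sum_{j\ne i}(d_j-2)=d_i+2m+2 .
\]
Hence $(\rho+1)^2\le\rho+1+2m+2$, which is \eqref{eq:rho}. The complete graph on $j+2$ vertices has $\rho=j$ and excess $(j-1)(j+2)/2$, and achieves equality.

Finally, take a connected maximizer with the fewest edges. If it had no triangle, contracting an edge would give a smaller simple tangle with the same excess. The spectral radius is the exponential growth rate, in $s$, of the number of free homotopy classes of closed walks of length at most $s$. Contraction is a homotopy equivalence that does not increase lengths, so it does not decrease this rate. This contradicts minimality.
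\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:stair}]
Apply Theorem \ref{th:prob} to $U=\{|z|>r\}$. By $(\ast)$, the moduli of the points of $\mathcal S_m$ form a discrete subset of $(\rho_{m-1},\rho_m]$, and the boundary condition holds for all other $r$. For an exceptional $r$, the lower bound follows by using a slightly larger radius. The statements on $\lambda_1$ and $\lambda_2$ follow from Theorem \ref{th:structure}(i).
\end{IEEEproof}

\subsection{The two algorithms}
\begin{IEEEproof}[Proof of Corollary \ref{cor:alg}]
(i) Choose $\eta'\in(0,\eta)$ with $\mu-\eta'>\max(\rho_{m-1},\sqrt\alpha)$. By $(\ast)$, \eqref{eq:exT} and \eqref{eq:lawT}, $T$ has an eigenvalue of modulus greater than $\mu-\eta'$ with probability $O(n^{-m})$. Otherwise Algorithm 1 succeeds w.o.p., by Theorem \ref{th:structure}(iii).

For the lower bound, give the sign $-1$ to every edge of a connected maximizer for $\rho_m$ that contains a triangle. The resulting signed tangle $H$ has positive weight, since $\epsilon>0$. Its unsigned matrix is irreducible with period $1$ or $3$. So each eigenvalue of $H$ of maximal modulus is $-\rho_m$ times a cube root of unity, and none is positive. We have $T\simeq H$ with probability $\Theta(n^{-m})$. In that case, since $\rho_m>\mu$, Theorem \ref{th:structure} shows that $\lambda_1$ is arbitrarily close to one of these eigenvalues, up to an event of super-polynomially small probability. Algorithm 1 then reports an error.

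(ii) Each deletion in Algorithm 2 removes an edge from a connected tangle with at most $4L_n+2$ edges. This tangle is the core of the two non-tree edges and their paths to the root of the search. As in Section \ref{sec:restore}, $k$ deletions would exhibit a tangle with excess at least $k$ and at most $k(4L_n+2)$ edges. By Lemma \ref{lem:first} this has probability at most $n^{-k+o(1)}$; take $k=K+1$.

The final graph has no connected tangle with at most $L_n$ edges. Let $\mathcal B$ be the set of signed graphs with this property on which Algorithm 1 fails. By Theorem \ref{th:structure}(iii), $G\notin\mathcal B$ w.o.p. Lemma \ref{lem:delete} concludes the proof.
\end{IEEEproof}

\section{Conclusion}
At every polynomial scale of probability, the outlying non-backtracking spectrum of the censored block model consists of the informative eigenvalue and the eigenvalues of the small tangles of the graph. This turns the guarantee of \cite{sklz} into exact failure rates, and shows that deleting a few edges removes the only polynomially likely cause of failure. The case $\epsilon=0$ of Theorem \ref{th:prob} gives the corresponding statement for the unweighted Erd\H{o}s-R\'enyi graph.

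Two questions remain. At a step $r=\rho_m$ of the staircase, our results only place the probability between the orders $n^{-m-1}$ and $n^{-m}$, and deciding between them requires the sign of the small shift of a tangle eigenvalue. We have also not determined the true decay rate of the failure probability after pruning.

\begin{thebibliography}{99}
\bibitem{abbe} E. Abbe, A. S. Bandeira, A. Bracher and A. Singer, ``Decoding binary node labels from censored edge measurements: phase transition and efficient recovery,'' \emph{IEEE Trans. Netw. Sci. Eng.}, vol. 1, 2014.
\bibitem{hlm} S. Heimlicher, M. Lelarge and L. Massouli\'e, ``Community detection in the labelled stochastic block model,'' arXiv:1209.2910, 2012.
\bibitem{lmx} M. Lelarge, L. Massouli\'e and J. Xu, ``Reconstruction in the labeled stochastic block model,'' in \emph{IEEE Information Theory Workshop}, 2013.
\bibitem{sklz} A. Saade, F. Krzakala, M. Lelarge and L. Zdeborov\'a, ``Spectral detection in the censored block model,'' arXiv:1502.00163, 2015.
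\bibitem{redemption} F. Krzakala, C. Moore, E. Mossel, J. Neeman, A. Sly, L. Zdeborov\'a and P. Zhang, ``Spectral redemption in clustering sparse networks,'' \emph{Proc. Natl. Acad. Sci.}, vol. 110, 2013.
\bibitem{blm} C. Bordenave, M. Lelarge and L. Massouli\'e, ``Non-backtracking spectrum of random graphs: community detection and non-regular Ramanujan graphs,'' arXiv:1501.06087, 2015.
\bibitem{sm} L. Stephan and L. Massouli\'e, ``Non-backtracking spectra of weighted inhomogeneous random graphs,'' arXiv:2004.07408, 2020.
\bibitem{mck} T. McKenzie, ``An Alon-Boppana bound for the non-backtracking operator,'' arXiv:2609.17529, 2026.
\bibitem{dm} D. Dong and T. McKenzie, ``Bethe Hessian recovery through the Kesten-Stigum regime,'' arXiv:2610.41802, 2026.
\bibitem{friedman} J. Friedman, ``A proof of Alon's second eigenvalue conjecture and related problems,'' \emph{Mem. Amer. Math. Soc.}, vol. 195, 2008.
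\bibitem{fk} J. Friedman and D.-E. Kohler, ``The relativized second eigenvalue conjecture of Alon,'' arXiv:1403.3462, 2014.
\bibitem{cgtv} C.-F. Chen, J. Garza-Vargas, J. A. Tropp and R. van Handel, ``A new approach to strong convergence,'' arXiv:2405.16026, 2024.
\bibitem{gn} S. Ganguly and K. Nam, ``Large deviations for the largest eigenvalue of Gaussian networks with constant average degree,'' \emph{Probab. Theory Related Fields}, vol. 184, 2022.
\bibitem{bcg} C. Bordenave, D. Chafa\"{\i} and D. Garc\'{\i}a-Zelada, ``Convergence of the spectral radius of a random matrix through its characteristic polynomial,'' \emph{Probab. Theory Related Fields}, vol. 182, 2022.
\bibitem{coste} S. Coste, ``Sparse matrices: convergence of the characteristic polynomial seen from infinity,'' \emph{Electron. J. Probab.}, vol. 28, 2023.
\bibitem{gv} I. Gessel and G. Viennot, ``Binomial determinants, paths, and hook length formulae,'' \emph{Adv. Math.}, vol. 58, 1985.
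\bibitem{ks} M. Kotani and T. Sunada, ``Zeta functions of finite graphs,'' \emph{J. Math. Sci. Univ. Tokyo}, vol. 7, 2000.
\bibitem{ekps} W. Evans, C. Kenyon, Y. Peres and L. J. Schulman, ``Broadcasting on trees and the Ising model,'' \emph{Ann. Appl. Probab.}, vol. 10, 2000.
\bibitem{erdos} P. Erd\H{o}s, ``On a lemma of Littlewood and Offord,'' \emph{Bull. Amer. Math. Soc.}, vol. 51, 1945.
\bibitem{hsf} Y. Hong, J.-L. Shu and K. Fang, ``A sharp upper bound of the spectral radius of graphs,'' \emph{J. Combin. Theory Ser. B}, vol. 81, 2001.
\end{thebibliography}

\end{document}
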